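# Sharp Transitions in the Running Time of Perfect Sampling for the Hierarchical Pitman–Yor Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent table counts of the hierarchical Pitman–Yor process can be drawn exactly from their posterior by the algorithm of Bacallado, Favaro, Power and Trippa, whose running time was seen in simulations to change abruptly with the parameters. This paper proves that there are phase transitions and locates them. We take a fixed number of populations, $n$ observations from each drawn from the model, a discount $\beta\in(0,1)$ and a mass parameter $\theta=\lambda n$. Below a critical value $\lambda_2(\beta)$, the algorithm needs exponentially many coupled transitions with high probability, however its search is organized. Above $\lambda_2(\beta)$, polylogarithmically many suffice with high probability, if the search starts near the prior mean number of tables. For $\beta\ge1/2$ we find $\lambda_2(\beta)=1/(2^{1/\beta}-1)$. At a second critical value $\lambda_1(\beta)\le\lambda_2(\beta)$, the probability that one attempt succeeds passes from exponentially small to an explicit positive limit. If instead all parameters are fixed, the algorithm is exponentially slow on every data set with $o(n/\log n)$ species.

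**Keywords:** Bayesian nonparametrics, coupling from the past, hierarchical Pitman–Yor process, large deviations, metastability, perfect sampling.

## 1 Introduction

The hierarchical Pitman–Yor process (Teh, 2006; Teh et al., 2006) is a prior for several related discrete distributions. Its predictive probabilities depend on latent table counts, which are usually simulated by Markov chain Monte Carlo. Bacallado et al. (2021) showed how to draw these counts exactly, by combining coupling from the past (Propp and Wilson, 1996) with a random fixed-point equation. In their experiments the method was quick in one region of the parameter space and nearly useless in another, and they suggested on heuristic grounds that $\theta/\beta$ is the relevant quantity. We ask whether the boundary between the two regions is a true phase transition, and where it lies.

### 1.1 The hierarchical Pitman–Yor process

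Fix discounts $\beta\in(0,1)$ and $\beta_0\in[0,1)$, masses $\theta,\theta_0>0$, and a nonatomic base measure $\nu$. Let $\mu\sim PY(\nu,\theta_0,\beta_0)$ and, given $\mu$, let $\mu_1,\dots,\mu_R$ be independent $PY(\mu,\theta,\beta)$ processes. We observe $n$ draws from each $\mu_r$ and put $N=Rn$.

In the Chinese Restaurant Franchise, the populations are restaurants and the $I$ observed species are dishes. Dish $i$ is eaten in restaurant $r$ by $n_{r,i}$ customers, who occupy $k_{r,i}$ tables. Dots denote summation, and $k$ is the total number of tables. Set $\alpha=\theta/\beta$ and

$$
\phi(z)=1-(1-z)^\beta=\sum_{l\ge1}\phi_lz^l,\qquad e^{x\phi(z)}=\sum_{m\ge0}P_m(x)\frac{z^m}{m!},\qquad P_m(x)=\sum_j\mathscr C(m,j)x^j .
$$

The $\mathscr C(m,j)$ are the generalized factorial coefficients. The posterior $p(\mathbf k\mid\mathbf n)$, given in equation (2.4) of Bacallado et al. (2021), is proportional to

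$$
\omega(\mathbf k)=\frac{\prod_r\Gamma(\alpha+k_{r,\cdot})\prod_i\Gamma(k_{\cdot,i}-\beta_0)}{\Gamma(k+\theta_0)}\prod_{r,i}\frac{\mathscr C(n_{r,i},k_{r,i})}{n_{r,i}!}.
$$

We write $K_{m,x}$ for a variable with $\Pr(K_{m,x}=j)=\mathscr C(m,j)x^j/P_m(x)$.

### 1.2 The perfect sampler

For $a>0$, let $p_a(\mathbf k)\propto p(\mathbf k\mid\mathbf n)\Gamma(k+\theta_0)a^{-k}$. This law is stationary for a Gibbs transition made of three updates, each drawing independent coordinates:

$$
g_r\sim\mathrm{Gamma}(\alpha+k_{r,\cdot},1),\qquad y_i\sim\mathrm{Gamma}(k_{\cdot,i}-\beta_0,1),\qquad k_{r,i}\sim K_{n_{r,i},\,g_ry_i/a}. \tag{1.1}
$$

With common random numbers, the transition is increasing in $\mathbf k$ and decreasing in $a$. Coupling from the past runs it from the smallest and largest arrays, doubling the depth until the two chains meet. The result $\mathbf k^{(a)}$ has law $p_a$ and is decreasing in $a$.

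An *attempt* of the perfect sampler draws these random numbers together with an independent sequence $a_H=e_0+E_1+\dots+E_H$. Here $e_0\sim\mathrm{Gamma}(\theta_0,1)$ and the $E_j$ are standard exponentials. It then searches for an integer $H\le N$ with

$$
k^{(a_H)}=H, \tag{1.2}
$$

running coupling from the past at each $H$ that it examines. There is at most one solution. If there is one, the algorithm returns $\mathbf k^{(a_H)}$, which has law $p(\mathbf k\mid\mathbf n)$. Otherwise it makes a new, independent attempt.

Let $A$ be the probability that an attempt succeeds, and let $T$ be the total number of coupled transitions simulated before a sample is returned. These correspond to the two measures of cost recorded by Bacallado et al. (2021).

### 1.3 Contributions

We show that $A$ is exponentially small when the parameters are fixed, $n$ grows and there are few dishes (Theorem 1). The transitions appear on the scale $\theta=\lambda n$. There we determine the asymptotics of $A$ (Theorem 2) and prove a sharp threshold for $T$ (Theorem 3). Neither critical curve depends on $R$, $\theta_0$ or $\beta_0$.

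We know of no earlier quantitative bounds on the running time of this algorithm. Catalano and Del Sole (2025) give a different exact sampler, for the hierarchical Dirichlet process with a gamma hyperprior. For a single restaurant, the regime $\theta=\lambda n$ was studied by Feng (2007) when $\beta=0$, and by Contardi et al. (2024) and Bercu et al. (2026) when $\beta>0$. The mean and variance of the number of tables that appear below are due to Contardi et al. (2024). Large deviations for fixed $\theta$ are due to Feng and Hoppe (1998).

Our two transitions have familiar analogues in mean-field statistical mechanics. The first is a failure of equivalence of ensembles (Ellis et al., 2000), and the second is the onset of metastability (Cuff et al., 2012). The upper bound on $T$ uses the censoring argument of Peres and Winkler (2013).

Section 2 states the results, Section 3 compares them with the published simulations, and Section 4 discusses what remains open. The proofs are in Appendix A.

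## 2 Running time of the perfect sampler

Throughout, $R,\beta,\beta_0,\theta_0$ are fixed and $n\to\infty$. Probabilities refer to the algorithm, with the data held fixed, unless stated otherwise.

### 2.1 The probability of a successful attempt

Let $\mathrm{Ga}(a;s)=a^{s-1}e^{-a}/\Gamma(s)$, and define the harmonic mean

$$
h(a)=1\big/\,\mathbb E\big[1/\mathrm{Ga}(a;k+\theta_0)\mid\mathbf n\big].
$$

The variable $a_k$ has density $\mathrm{Ga}(\cdot\,;k+\theta_0)$ and is independent of the coupled chains. So an attempt returns $\mathbf k$, with $a_H\in da$, with probability

$$
p_a(\mathbf k)\,\mathrm{Ga}(a;k+\theta_0)\,da=p(\mathbf k\mid\mathbf n)\,h(a)\,da. \tag{2.1}
$$

This is the computation by which Bacallado et al. (2021) prove correctness, with the constant retained. It gives, for any data,

$$
A=\int_0^\infty h(a)\,da .
$$

A harmonic mean is sensitive to the tails of the posterior, and this has a strong consequence.

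**Theorem 1.** *Let $\theta$ be fixed. For every sequence of data sets with $I=o(n/\log n)$,*

$$
A\le\exp\{-\beta n/(2e)+o(n)\}.
$$

Data drawn from the model satisfy the condition on $I$ in probability.

### 2.2 Two critical curves

From now on $\theta=\lambda n$, with $\lambda>0$ fixed. For $t\ge0$ put

$$
w(t)=\Big(\frac t{1+t}\Big)^\beta,\qquad \kappa(t)=\frac{t^{1-\beta}(1+t)^\beta-t}{\beta},
$$

and write $w_*=w(\lambda)$ and $\kappa_*=\kappa(\lambda)$. The function $\kappa$ is strictly concave and increases from 0 to 1.

Under the prior, the number $K_n$ of tables in one restaurant has mean asymptotic to $\kappa_*n$. Its variance-to-mean ratio tends to $\rho=\beta\kappa'(\lambda)/(1-w_*)$ (Contardi et al., 2024, Theorem 1.2). Explicitly,

$$
1-\rho=\frac{\beta/(1+\lambda)-(1-w_*)^2}{w_*(1-w_*)}. \tag{2.2}
$$

Lemma A.3 shows that $\Lambda(s)=\lim n^{-1}\log\mathbb E\,s^{K_n}$ exists for $s>0$ and has the parametric form

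$$
s=\frac{t+\beta\kappa(t)}{\lambda+\beta\kappa(t)},\qquad
\Lambda(s)=\frac\lambda\beta\log\frac{\lambda+\beta\kappa(t)}{\lambda+\beta\kappa_*}+\log\frac{1+t}{1+\lambda}. \tag{2.3}
$$

Here $t\mapsto s$ is an increasing bijection of $[0,\infty)$ taking $\lambda$ to 1, and (2.3) also defines $\Lambda(0)$. Both transitions are governed by

$$
u(s)=\kappa_*(s-1)-\Lambda(s),
$$

which compares $K_n$ with a Poisson variable of the same mean. It satisfies $u(1)=u'(1)=0$ and $u''(1)=\kappa_*(1-\rho)$.

**Proposition 1.** *For each $\beta\in(0,1)$ there are constants $0<\lambda_1\le\lambda_2\le3$ with the following properties.*

1. *$u$ takes a negative value if and only if $\lambda<\lambda_1$. If $\lambda>\lambda_1$, then $u(s)>0$ for all $s\ne1$, and $\rho<1$.*
2. *If $\lambda>\lambda_2$, then $(s-1)u'(s)>0$ for all $s\in[0,\infty)\setminus\{1\}$. If $\lambda<\lambda_2$, then $(s-1)u'(s)<0$ for some $s>0$.*
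3. *We have $\lambda_2\ge1/(2^{1/\beta}-1)$. If $\beta\ge1/2$, then*
$$
\lambda_1<\lambda_2=\frac1{2^{1/\beta}-1},
$$
*and $\lambda_1$ is the unique positive solution of $\kappa(\lambda)=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda$.*

Thus $s=1$ becomes the global minimum of $u$ at $\lambda_1$, and its only local minimum beyond $\lambda_2$.

### 2.3 Sharp transitions

Call a sequence of data sets *balanced* if $I=O(n^{1-\eta})$ for some $\eta>0$ and

$$
\max\big\{|Rn_{r,i}/n_{\cdot,i}-1|:\ 1\le r\le R,\ n_{\cdot,i}\ge\log^3n\big\}\to0 .
$$

Data drawn from the model with $\theta=\lambda n$ are balanced in probability (Lemma A.2). The next two theorems therefore also hold in probability over such data.

**Theorem 2.** *Let $\theta=\lambda n$ and let the data be balanced.*

1. *$N^{-1}\log A\to-\min_{b>0}\max_{s\ge0}\{\Lambda(s)-b(s-1)\}$. This limit is negative if and only if $\lambda<\lambda_1$.*
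2. *If $\lambda>\lambda_1$, then $A\to1-\rho>0$.*

The cost $T$ depends on the order in which values of $H$ are examined, which the original algorithm leaves partly open. The *centered search* starts at $H=\lceil\kappa_*N\rceil$. It takes steps of size $1,2,4,\dots$ in the direction of $k^{(a_H)}-H$, staying within $\{0,\dots,N\}$, until that difference vanishes or changes sign. It then bisects.

**Theorem 3.** *Let $\theta=\lambda n$ and let the data be balanced.*

1. *If $\lambda<\lambda_2$, there is $c>0$ such that, for every search rule and all large $n$, $\Pr(T\le e^{cn})\le e^{-cn}$.*
2. *If $\lambda>\lambda_2$, there is $C<\infty$ such that the centered search satisfies $\Pr(T\le\log^Cn)\to1$.*

For $\lambda_1<\lambda<\lambda_2$, a bounded number of attempts is enough on average, but the extreme chains take exponentially long to meet. For $\beta\ge1/2$ the condition $\lambda>\lambda_2$ is the same as $\kappa_*<\lambda/\beta$. In that range, **the sampler is fast when $\theta/\beta$ exceeds the expected number of tables in a restaurant, and exponentially slow when it falls short**, both being compared to leading order in $n$.

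The starting value matters in part 2. Remark A.1 shows that a search started at $H=N$ can be exponentially slow even when $\lambda>\lambda_2$.

## 3 Comparison with the simulation study

Bacallado et al. (2021) used $R=5$, $n=100$ and $\theta\in\{1,5,10,15,20\}$. Table 1 gives the critical masses for $n=100$.

| $\beta$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|---|---|
| $100\lambda_1$ | | | | | 24 | 30 | 36 | 42 | 48 |
| $100\lambda_2$ | 2.5 | 6.7 | 13 | 22 | 33 | 46 | 59 | 73 | 86 |

*Table 1: Approximate critical values of $\theta$. Entries with $\beta\ge1/2$ come from Proposition 1. The others are numerical evaluations of (A.7) and are not used in any proof.*

The curve $\lambda_2$ crosses their grid for small $\beta$. Every grid point with $\beta\ge1/2$ lies below both curves, in agreement with their report that samples were almost never obtained for $\beta>0.5$. Our results attribute that particular cutoff to the range of $\theta/n$ explored, since every $\beta$ has a fast phase. The theorems are asymptotic, so the comparison at $n=100$ is only indicative.

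## 4 Conclusions

For a fixed number of large samples drawn from the model, the perfect sampler is efficient only when the mass parameter is comparable with the sample size. In the regime $\theta=\lambda n$, the boundary is determined by the number of tables in a single Chinese restaurant.

We have not treated the critical value $\lambda=\lambda_2$ or a growing number of restaurants. The upper bound on $T$ holds in probability, and we make no claim about its expectation. Our lower bounds concern the auxiliary laws $p_a$ and do not apply to the doubly conditional Gibbs sampler, for which the simulations of Bacallado et al. (2021) showed no transition. It would be interesting to prove that it has none.

## Appendix A: Proofs

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

### A.1 A single cell

For $\zeta>0$ define

$$
\ell(\zeta)=\min_{0<z\le1}\{\zeta\phi(z)-\log z\},\qquad \chi(\zeta)=\zeta\ell'(\zeta).
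$$

Write $\zeta=\kappa(t)+t/\beta$. The minimizer is then $z=1/(1+t)$, and

$$
\ell(\zeta)=\kappa(t)+\log(1+t),\qquad \ell'(\zeta)=1-w(t),\qquad \chi(\zeta)=\kappa(t). \tag{A.1}
$$

Hence $\ell$ is nonnegative and strictly concave. Since $\chi'=\kappa'/(\kappa'+1/\beta)$, the function $\chi$ is increasing and strictly concave, with $\chi'(0)=1$ and $\chi<1$.

**Lemma A.1.**

*(a) For $m\ge1$ and $x>0$, $P_m(x)/m!\le e^{m\ell(x/m)}$. For each $x_0>0$, the reverse inequality holds up to a factor $(m+1)^C$, uniformly in $x\ge x_0$.*

*(b) Uniformly for $\zeta$ in compact subsets of $(0,\infty)$, $K_{m,m\zeta}$ has mean $m\chi(\zeta)+o(m)$ and variance $m\zeta\chi'(\zeta)+o(m)$. Deviations of size $\epsilon m$ have exponentially small probability.*

*(c) For each $\delta\in(0,1)$ there is $\epsilon>0$ such that $\Pr\{K_{m,x}\le(1-\delta)x\}\le Ce^{-cx}$ whenever $x\le\epsilon m$.*

*Proof.* (a) Let $z$ be the minimizer for $\zeta=x/m$. Let $Y$ have generating function $v\mapsto\exp\{x\phi(zv)-x\phi(z)\}$, and put $q_j=\Pr(Y=j)$. Then

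$$
P_m(x)/m!=e^{m\ell(x/m)}q_m,\qquad \mathbb EY=m,\qquad \operatorname{Var}Y=m\{1+(1-\beta)/t\}.
$$

This gives the upper bound. If $x\ge x_0$, then $1/t\le Cm^{1/(1-\beta)}$, so the variance is polynomially bounded in $m$.

We have $jq_j=\sum_{l\ge1}xl\phi_lz^l\,q_{j-l}$, and the coefficients $xl\phi_lz^l$ are decreasing with sum $m$. A law satisfying such a recursion with decreasing coefficients is unimodal (Steutel and van Harn, 1979). The recursion also gives $jq_j\le m\max_lq_l$, so every mode is at most $m$. Therefore, for every integer $L\ge1$,

$$
\tfrac12(1-q_m)\le\tfrac12\mathbb E|Y-m|=\mathbb E(Y-m)_+\le q_mL^2+\operatorname{Var}Y/L .
$$

Taking $L=\lceil8\operatorname{Var}Y\rceil$ yields $q_m\ge1/(8L^2)$.

(b) For $x=m\zeta$, the variable $Y$ is a sum of $m$ independent, identically distributed aperiodic variables with exponential moments. The local limit theorem gives

$$
P_m(m\zeta)/m!=m^{-1/2}B(\zeta)e^{m\ell(\zeta)}(1+o(1)) \tag{A.2}
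$$

locally uniformly in $\zeta$, with $B$ positive and continuous. Replace $\zeta$ by $\zeta e^{v/\sqrt m}$ and take ratios. The moment generating function of $(K_{m,m\zeta}-m\chi(\zeta))/\sqrt m$ converges to that of a centered normal law with variance $\zeta\chi'(\zeta)$, so the moments converge. Chernoff's inequality and (A.2) give the deviation bound.

(c) Let $b_j(m)=[z^m]\phi(z)^j$. This is the sum of $\phi_{l_1}\cdots\phi_{l_j}$ over compositions of $m$ into $j$ parts. Lower one part $l_h\ge2$ by one, give the result the weight $l_h-1$, and use that $\phi_l$ is decreasing. This shows that

$$
(m-1)\,b_j(m-1)\ge(m-j)\,b_j(m).
$$

Now $b_{j+1}(m)=\sum_l\phi_lb_j(m-l)$ and $\sum_l\phi_l=1$. Truncating the sum at a large fixed $l$ gives $b_{j+1}(m)\ge(1-\delta/2)b_j(m)$ for $1\le j\le\epsilon m$, if $\epsilon$ is small. Hence

$$
\frac{\Pr(K_{m,x}=j+1)}{\Pr(K_{m,x}=j)}=\frac{x}{j+1}\,\frac{b_{j+1}(m)}{b_j(m)}\ge1+\frac\delta4
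$$

whenever $2\le j+1\le(1-3\delta/4)x$. Summing a geometric series proves (c). ∎

### A.2 The data and the posterior

**Lemma A.2.** *Data drawn from the model with $\theta=\lambda n$ are balanced in probability.*

*Proof.* The number $I$ is stochastically bounded by the number of distinct values in $N$ draws from $\mu$. The latter has mean $O(n^{\beta_0}\log n)$ (Pitman, 2006, Chapter 3).

A given customer shares a table with $X\sim\mathrm{Binomial}(n-1,B)$ others, where $B\sim\mathrm{Beta}(1-\beta,\theta+\beta)$. Since $\mathbb EB^j\le j!/\theta^j$, we have $\mathbb E(1+\lambda/2)^X\le\mathbb Ee^{\theta B/2}\le2$. So with probability tending to one, all tables have at most $C\log n$ customers.

Condition on such a seating and on $\mu$. The tables receive independent dishes from $\mu$. Fix a table and condition also on its dish $i$, which has mass $\mu(i)$. By Bernstein's inequality, except with probability $C\exp(-c\log^{3/2}n)$,

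$$
|n_{r,i}-n\mu(i)|\le(\log n)^{-1/4}\{n\mu(i)+\log^3n\}\qquad\text{for all }r .
$$

A union bound over the at most $N$ tables completes the proof. ∎

For any $\theta$, put $W(s)=\int_0^\infty g^{\alpha-1}e^{-g}P_n(sg)\,dg/n!$. Then $\mathbb E\,s^{K_n}=W(s)/W(1)$ and $W(1)=\Gamma(\alpha)\Gamma(\theta+n)/\{\Gamma(\theta)n!\}$.

By Stirling's formula,

$$
\frac{\prod_i\Gamma(k_{\cdot,i}-\beta_0)}{\Gamma(k+\theta_0)}=e^{O(I\log n)}\max_d\prod_id_i^{k_{\cdot,i}},
$$

where $d$ ranges over probability vectors. There are $e^{O(I\log n)}$ arrays $\mathbf k$, so the sum over $\mathbf k$ and the maximum over $d$ can be exchanged at the cost of a factor of the same size. Thus

$$
\sum_{\mathbf k}\omega(\mathbf k)\prod_rs_r^{k_{r,\cdot}}
=e^{O(I\log n)}\max_d\prod_r\int_0^\infty g^{\alpha-1}e^{-g}\prod_i\frac{P_{n_{r,i}}(s_rgd_i)}{n_{r,i}!}\,dg
\le e^{O(I\log n)}\prod_rW(s_r). \tag{A.3}
$$

The inequality holds because the product over $i$ is one of the terms in the coefficient of $z^n$ in $\prod_ie^{s_rgd_i\phi(z)}=e^{s_rg\phi(z)}$.

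*Proof of Theorem 1.* For fixed $\theta$, (A.3) gives $\sum_{\mathbf k}\omega(\mathbf k)\le e^{o(n)}$. The smallest array has $k\le RI$ and weight at least $e^{-o(n)}$, because $\mathscr C(m,1)/m!=\phi_m\ge cm^{-2}$. The largest array has $k=N$ and weight at least

$$
e^{-o(n)}\beta^N(n!)^R/N!\ge e^{-o(n)}(\beta/R)^N.
$$

For every $\mathbf k$ we have $h(a)\le\mathrm{Ga}(a;k+\theta_0)/p(\mathbf k\mid\mathbf n)$. Use the smallest array for $a>bN$ and the largest for $a\le bN$. Gamma tail bounds give

$$
A\le e^{o(n)}\{e^{-bN}+(eRb/\beta)^N\}.
$$

Take $b=\beta/(2eR)$. ∎

**Lemma A.3.** *Let $\theta=\lambda n$. The limit $\Lambda$ is given by (2.3), and*

$$
\Lambda'(s)=D_\lambda(t):=(1-w(t))\{\lambda/\beta+\kappa(t)\},\qquad s\Lambda'(s)=\kappa(t). \tag{A.4}
$$

*For balanced data and $s_1,\dots,s_R>0$,*

$$
n^{-1}\log\mathbb E\Big[\prod_rs_r^{k_{r,\cdot}}\,\Big|\,\mathbf n\Big]\to\sum_r\Lambda(s_r).
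$$

*Proof.* Put $g=n\gamma$ in $W(s)$. Lemma A.1(a) and Laplace's principle give $\Lambda(s)=G(s)-G(1)$, where

$$
G(s)=\max_{\gamma>0}\{(\lambda/\beta)\log\gamma-\gamma+\ell(s\gamma)\}. \tag{A.5}
$$

The objective is strictly concave, and its maximizer solves $\gamma=\lambda/\beta+\chi(s\gamma)$. Write $s\gamma=\kappa(t)+t/\beta$. Then $\gamma=\lambda/\beta+\kappa(t)$, and (A.1) gives (2.3) and (A.4). Each $s$ determines a unique $t$, so the continuous map $t\mapsto s$ is an increasing bijection.

It remains to show that the inequality in (A.3) is sharp up to $e^{o(n)}$. Choose $d_i=n_{\cdot,i}/N$ and restrict $\gamma$ to a small neighborhood of its maximizer. Dishes with $n_{\cdot,i}<\log^3n$ account for $o(n)$ customers. Since $\ell\ge0$, Lemma A.1(a) and balance bound the product over $i$ from below by $\exp\{n\ell(s_r\gamma)-o(n)\}$. ∎

We now apply the Gärtner–Ellis theorem and Varadhan's lemma (Dembo and Zeitouni, 1998). Let $J(x)=\sup_{s>0}\{x\log s-\Lambda(s)\}$. This function is strictly convex and continuous on $[0,1]$, and vanishes only at $\kappa_*$. Under the posterior, the variables $x_r=k_{r,\cdot}/n$ satisfy a large deviation principle with speed $N$ and rate $R^{-1}\sum_rJ(x_r)$.

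Under $p_a$ with $a/N\to b$, Stirling's formula shows that the rate becomes

$$
R^{-1}\sum_rJ(x_r)-\bar x\log(\bar x/b)+\bar x+\text{const},\qquad \bar x=k/N.
$$

In particular, $k/N$ has a rate function $J_b$ which, by (A.4), satisfies

$$
J_b'(\kappa(t))=\log\{b/D_\lambda(t)\}. \tag{A.6}
$$

### A.3 Proof of Proposition 1

*Part 2.* Since $D_t(t)=\kappa(t)$, equation (A.4) gives $u'(s)=(t-\lambda)M(t,\lambda)$, where

$$
M(t,\lambda)=\frac{1-w(t)}\beta-\frac{\kappa(t)-\kappa(\lambda)}{t-\lambda}
$$

is extended by continuity to $t=\lambda$. Strict concavity of $\kappa$ makes $M$ strictly increasing in $\lambda$. Part 2 therefore holds with

$$
\lambda_2=\inf\{\lambda>0:\ M(t,\lambda)\ge0\text{ for all }t\ge0\}. \tag{A.7}
$$

We have $M(0,\lambda)=(2-1/w_*)/\beta$, so $\lambda_2\ge1/(2^{1/\beta}-1)$.

For the upper bound, note that $(1-w(t))/\beta\ge1/(1+t)$. The representation $\kappa(t)=\int_0^1(1+v/t)^{\beta-1}dv$ gives $\kappa'(t)\le1/(2t^2)$. For $\lambda\ge3$, the difference quotient in $M$ is thus at most $1/(2t)$ when $t\ge1$. It is at most $1/2$ when $t\le1$, because $0\le\kappa\le1$. Hence $\lambda_2\le3$.

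*Part 1.* Let $U(\lambda)=\min_{s\ge0}u(s)/\lambda\le0$. The minimum is attained and is continuous in $\lambda$, because $\Lambda(s)\le\log s$ for $s\ge1$. Put

$$
Z=\frac{1+t}{1+\lambda},\qquad q=\frac{\lambda+\beta\kappa_*}{\lambda+\beta\kappa(t)}.
$$

Differentiating (A.5) at fixed $s$ gives $\lambda\partial_\lambda\Lambda-\Lambda=-\log Z$, and the same identity holds at $s=0$ by (2.3). Also $\lambda\kappa'(\lambda)-\kappa_*=-(\lambda+\beta\kappa_*)/(1+\lambda)$. Therefore

$$
\lambda^2\,\partial_\lambda\{u(s)/\lambda\}=\log Z-(Z-1)q .
$$

Suppose that $s\ne1$ minimizes $u$. If $s>0$, then $D_\lambda(t)=D_\lambda(\lambda)$, which means that $q=(1-w(t))/(1-w_*)$. If $s=0$, then $u'(0)\ge0$, so $q$ is at least this ratio.

Now $1-w(t)=\phi(1/(1+t))$, and $\phi(z)/z$ is increasing. The ratio is therefore at most $1/Z$ when $Z>1$, and at least $1/Z$ when $Z<1$. In every case,

$$
(Z-1)q\le(Z-1)/Z<\log Z .
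$$

We conclude that *if $u$ has a minimizer other than 1 at $\lambda'$, then $U(\lambda)<U(\lambda')$ for all $\lambda$ slightly below $\lambda'$.*

In particular, $U(\lambda')<0$ implies $U<0$ on $(0,\lambda')$. Otherwise $U(\lambda'')=0$ for some $\lambda''<\lambda'$, and a minimizer of $U$ on $[\lambda'',\lambda']$ could be improved by moving left.

By (2.2), $\rho\le1$ is equivalent to $\phi(z)^2/z\le\beta$ at $z=1/(1+\lambda)$. The left side is strictly increasing in $z$ and tends to 1 as $z\to1$. So for small $\lambda$ we have $u''(1)<0$, and hence $U<0$. Thus $\{U<0\}=(0,\lambda_1)$ for some $\lambda_1>0$, and part 2 gives $\lambda_1\le\lambda_2$.

For $\lambda>\lambda_1$, the italicized statement excludes zeros of $u$ other than 1. Finally, $u\ge0$ forces $\rho\le1$ at $\lambda_1$. The monotonicity of $\phi(z)^2/z$ then gives $\rho<1$ for $\lambda>\lambda_1$.

*Part 3.* Let $\beta\ge1/2$ and $\eta=1/\beta-1\in(0,1]$. Regard $\psi=\beta\kappa(t)$ as a function of $w=w(t)\in(0,1)$. Then

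$$
\frac1{\psi(w)}=1+\frac{w^{-\eta}-1}{1-w}=1+\int_0^\infty\frac{\pi^{-1}\sin(\pi\eta)\,v^{-\eta}}{(w+v)(1+v)}\,dv ,
$$

where the integral is replaced by $1/w$ when $\eta=1$. With $B=1/\psi$, the Cauchy–Schwarz inequality gives $2(B')^2\le BB''$, that is, $\psi''\le0$. Also $\psi'>0$. Hence $\beta D_\lambda=(1-w)(\lambda+\psi(w))$ is strictly concave in $w$, and $u'$ is a strictly convex function of $w$ that vanishes at $w_*$.

If $\lambda\ge1/(2^{1/\beta}-1)$, then $u'(0)\le0$. By convexity, $u'<0$ on $(0,1)$ and $u'>0$ on $(1,\infty)$. This proves the formula for $\lambda_2$, and shows that $u(0)>0$ at $\lambda_2$.

Next, suppose that $u(0)\ge0$. Then $u'\le0$ somewhere in $[0,1)$. By convexity, $u$ increases on $(1,\infty)$, and on $[0,1]$ it attains its minimum at an endpoint. So $u\ge0$ if and only if $u(0)\ge0$. Since

$$
u(0)=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda-\kappa(\lambda),
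$$

part 1 identifies $\lambda_1$ as the unique root, and $\lambda_1<\lambda_2$. ∎

### A.4 A single dish

Given $g$, the columns of $\mathbf k$ are independent under $p_a$. Put $\xi=g/a$. A column with counts $m_1,\dots,m_R$ and total $m$ has law

$$
q_\xi(\mathbf j)\propto\Gamma(j-\beta_0)\prod_r\mathscr C(m_r,j_r)\xi_r^{j_r},\qquad j=\sum_rj_r .
$$

The *column chain* draws $y\sim\mathrm{Gamma}(j-\beta_0,1)$ and then $j_r\sim K_{m_r,\xi_ry}$. It is monotone in its state and in $\xi$, so $q_\xi$ is stochastically increasing in $\xi$. Define

$$
Q(v)=\max_{x>0}\Big\{R^{-1}\sum_r\ell(Re^{v_r}x)-x\Big\}.
$$

**Lemma A.4.** *The following hold uniformly for $\xi$ in a compact subset of $\{\xi\in(0,\infty)^R:\sum_r\xi_r>1\}$.*

*(a) The column chain has mixing time at most $(m+1)^C$.*

*(b) If $m_r\ge m/(2R)$ for all $r$, its mixing time is at most $C\log(m+1)$.*

*(c) If $m\to\infty$ and $m_r/m\to1/R$, then $q_\xi$ has mean $m\nabla Q(v)+o(m)$ and covariance $m\nabla^2Q(v)+o(m)$, where $v=\log\xi$.*

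*Proof.* (a) The stationary density of $\log y$ is $\pi(\log y)\propto y^{-\beta_0}e^{-y}\prod_rP_{m_r}(\xi_ry)$. Its logarithmic derivative in $\log y$ is $\mathbb E[j\mid y]-\beta_0-y$. This is at least $y_0:=(1-\beta_0)/2$ for $y\le y_0$, and at most $-1$ for $y\ge m+1$.

On $[y_0,m+1]$, Lemma A.1(a) places $\pi$ within a factor $(m+1)^C$ of a multiple of

$$
\exp\Big\{-y+\sum_{r:\,m_r>0}m_r\ell(\xi_ry/m_r)\Big\},
$$

which is unimodal. So there are $x_0$ and $B\le(m+1)^C$ such that $\pi([x,\infty))\le B\pi(x)$ for $x\ge x_0$, and $\pi((-\infty,x])\le B\pi(x)$ for $x\le x_0$. Integration by parts and Cauchy–Schwarz give

$$
\operatorname{Var}_\pi f\le\int\{f-f(x_0)\}^2\,d\pi\le4B^2\int(f')^2\,d\pi .
$$

For a function $\varphi$ of $\mathbf j$, apply this to $f(\log y)=\mathbb E[\varphi\mid y]$, whose derivative is $\operatorname{Cov}(\varphi,j\mid y)$. We obtain

$$
\operatorname{Var}\varphi\le(1+4B^2m^2)\,\mathbb E\operatorname{Var}(\varphi\mid y).
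$$

The last expectation is the Dirichlet form of the column chain, whose spectrum is nonnegative. Since $\min q_\xi\ge e^{-Cm\log(m+1)}$, (a) follows.

(b) By (a), we may assume that $m$ is large. Put $\nu_r=m_r/m$ and $f(x)=\sum_r\nu_r\chi(\xi_rx/\nu_r)$. This function is increasing and strictly concave, with $f(0)=0$, $f'(0)=\sum_r\xi_r>1$ and $f<1$. It has a unique positive fixed point $x_*$, which attracts $(0,1]$ and satisfies $f'(x_*)<1$. All these properties are uniform in $(\xi,\nu)$ by compactness.

It suffices to show that the two extreme chains meet within $C\log m$ steps with probability bounded below.

First, Lemma A.1(c) and gamma tail bounds provide $\epsilon,\eta>0$ such that a total $j\le\epsilon m$ is followed by a total of at least $(1+\eta)j$, except with probability $Ce^{-cj}$. The lower chain exceeds any fixed level in one step with probability bounded below. Choosing that level large, we see that it reaches $\epsilon m$ within $C\log m$ steps with probability bounded below.

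Next, by Lemma A.1(b), a total $xm\ge\epsilon m$ is followed by a total within any prescribed multiple of $m$ from $f(x)m$, except with probability $e^{-cm}$. After a bounded number of steps, both chains therefore lie in a window $|j/m-x_*|\le\delta$. They leave it with probability at most $e^{-cm}$ per step.

Finally, increasing $j$ by one adds an independent standard exponential to $y$. By Lemma A.1(b),

$$
\partial_y\mathbb E[j\mid y]=\operatorname{Var}(j\mid y)/y=f'(y/m)+o(1).
$$

For small $\delta$, the expected difference between the two totals thus contracts by a fixed factor at each step in the window. It is $o(1)$ after $C\log m$ further steps.

(c) The normalizing constant of $q_\xi$ is $\int y^{-\beta_0-1}e^{-y}\prod_rP_{m_r}(\xi_ry)\,dy$. Put $y=mx$. The exponent $\sum_r\nu_r\ell(\xi_rx/\nu_r)-x$ is strictly concave, with a nondegenerate maximum at $x_*$. Call its maximum value $Q_\nu(v)$, a smooth function of $(v,\nu)$.

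Apply Laplace's method, using (A.2) near $x_*$. Lemma A.1(a) and the tail bounds in part (a) control the rest of the integral. Up to a factor that does not depend on $v$, the integral equals

$$
B(v,\nu)\,e^{mQ_\nu(v)}(1+o(1)),
$$

locally uniformly, with $B$ positive and continuous. The moment generating function argument of Lemma A.1(b) now gives (c). ∎

For balanced data, the small columns contribute $O(I\log^6n)=o(n)$ to means and covariances. Summing (c) over the other columns gives, uniformly on the same compact sets,

$$
\mathbb E_a[k_{r,\cdot}\mid g]=N\partial_rQ+o(n),\qquad
\operatorname{Cov}_a(k_{r,\cdot},k_{r',\cdot}\mid g)=N\partial_r\partial_{r'}Q+o(n). \tag{A.8}
$$

The covariances are the second derivatives of the conditional cumulant generating function. Chernoff's inequality therefore shows that, given $g$, deviations of the row sums by $\epsilon n$ have exponentially small probability.

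If all $\xi_r$ equal $\bar\xi/R$, with $\bar\xi>1$, then (A.1) gives $R\,\partial_rQ=X(\bar\xi)$. Here $X$ is the increasing function defined by

$$
X(\bar\xi)=\kappa(t)\quad\text{when}\quad\bar\xi=\frac1{1-w(t)}=1+\frac t{\beta\kappa(t)} .
$$

Set

$$
\gamma_*=\lambda/\beta+\kappa_*,\qquad F(x)=X\big((\lambda/\beta+x)/\kappa_*\big),\qquad \sigma=F'(\kappa_*).
$$

Then $F(\kappa_*)=\kappa_*$, and differentiation gives $\sigma=\beta\kappa_*\kappa'(\lambda)/\{\kappa_*-\lambda\kappa'(\lambda)\}$. Since $\rho\kappa_*=\beta\gamma_*\kappa'(\lambda)$, we have $\sigma<1$ if and only if $\rho<1$. In that case

$$
V:=\frac{\gamma_*\sigma}{1-\sigma}=\frac{\kappa_*\rho}{1-\rho}. \tag{A.9}
$$

Let $\Sigma=R\nabla^2Q$ at the point $\xi_r=\gamma_*/(R\kappa_*)$. This symmetric matrix has nonnegative entries, by stochastic monotonicity. Differentiating along the diagonal shows that its row sums equal $\gamma_*\sigma$.

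### A.5 Proof of Theorem 2

*Part 1.* Let $\Psi(s)=\mathbb E[s^k\mid\mathbf n]$. The gamma integral gives

$$
1/h(a)=a\int_0^\infty s^{\theta_0-1}e^{-a(s-1)}\Psi(s)\,ds .
$$

By Lemma A.3, $N^{-1}\log\Psi\to\Lambda$. Since $\Psi$ is increasing and $\Psi(s)\le s^N$ for $s\ge1$, Laplace's principle gives

$$
-N^{-1}\log h(bN)\to\Lambda^*(b):=\max_{s\ge0}\{\Lambda(s)-b(s-1)\}.
$$

Write $A=\int\mathcal H(v)\,dv$, where $\mathcal H(v)=e^vh(e^v)$. With $a=e^v$,

$$
(\log\mathcal H)'=\theta_0-a+\mathbb E_ak,\qquad(\log\mathcal H)''=-a-\operatorname{Var}_ak. \tag{A.10}
$$

So $\mathcal H$ is log-concave. Also $\Lambda^*(b)\to\infty$ as $b\to0$ and as $b\to\infty$. It follows that $N^{-1}\log A\to-\min_b\Lambda^*(b)$.

Taking $s=1$ shows that $\Lambda^*\ge0$. Equality holds at $b$ exactly when the line $b(s-1)$ lies above $\Lambda$, that is, when $b=\kappa_*$ and $u\ge0$. Proposition 1 completes the proof of part 1.

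*Part 2.* Let $\lambda>\lambda_1$ and $a/N\to\kappa_*$. For $x\ne\kappa_*$, choose $s=x/\kappa_*$ in the definition of $J$, taking a limit if $x=0$. This gives

$$
J(x)-\{x\log(x/\kappa_*)-x+\kappa_*\}\ge u(x/\kappa_*)>0 .
$$

Together with the strict convexity of $J$, this shows that the rate function of the row sums under $p_a$ has its only minimum at $(\kappa_*,\dots,\kappa_*)$. Hence $k_{r,\cdot}/n\to\kappa_*$ and $g_r/n\to\gamma_*$, with exponentially small exceptional probabilities.

The logarithm of the density of $\log g$ has Hessian

$$
-\operatorname{diag}(g)+\operatorname{Cov}_a\big((k_{r,\cdot})_r\mid g\big).
$$

By (A.8), the Hessian divided by $n$ converges, uniformly near the concentration point, to a continuous limit whose value at that point is $-(\gamma_*\mathrm{Id}-\Sigma)$. This matrix is negative definite, since $\sigma<1$. Laplace's method shows that $\log g$ is asymptotically normal with covariance $n^{-1}(\gamma_*\mathrm{Id}-\Sigma)^{-1}$. Local strong concavity and exponential concentration also give convergence of the moments of the bounded function $\mathbb E_a[k\mid g]$, after centering and scaling by $\sqrt n$.

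The gradient of that function in $\log g$ is asymptotic to $n\gamma_*\sigma(1,\dots,1)$. The law of total variance therefore yields

$$
\operatorname{Var}_a(k)/N\to\gamma_*\sigma+\frac{\gamma_*\sigma^2}{1-\sigma}=V\qquad\text{whenever }a/N\to\kappa_* . \tag{A.11}
$$

Let $\log\hat a$ maximize $\mathcal H$. By part 1 and log-concavity, $\hat a/N\to\kappa_*$. By (A.10), (A.11) and log-concavity again,

$$
A\sim\hat a\,h(\hat a)\,\sqrt{2\pi/\{N(\kappa_*+V)\}} .
$$

Summing (2.1) over $\mathbf k$ gives $h(\hat a)=\mathbb E_{\hat a}\mathrm{Ga}(\hat a;k+\theta_0)$.

Under $p_{\hat a}$, the variable $(k+\theta_0-\hat a)/\sqrt N$ has mean zero by (A.10). By (A.11), its cumulant generating function converges to that of $N(0,V)$. Stirling's formula gives $\sqrt{2\pi a}\,\mathrm{Ga}(a;a+x\sqrt a)\to e^{-x^2/2}$ locally uniformly, and the left side is uniformly bounded. Hence $h(\hat a)\sim\{2\pi N(\kappa_*+V)\}^{-1/2}$. By (A.9),

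$$
A\to\frac{\kappa_*}{\kappa_*+V}=1-\rho .\qquad∎
$$

### A.6 Proof of Theorem 3

The probability that coupling from the past has coalesced at depth $\tau$ equals the probability that the extreme chains, run forward, meet within $\tau$ transitions.

**Lemma A.5.** *For any data, any $a>0$ and any integer $j$ with $0<p_a(k\le j)<1$, this probability is at most*

$$
\tau N\,p_a(k=j)\Big\{\frac1{p_a(k\le j)}+\frac1{p_a(k>j)}\Big\}.
$$

*Proof.* The sequence $\mathscr C(m,\cdot)$ is log-concave (Goldschmidt et al., 2008, proof of Lemma 4.3), and convolution preserves log-concavity (Hoggar, 1974). So $k$ is unimodal given $(g,y)$, and

$$
\Pr(k\le j\mid g,y)\Pr(k>j\mid g,y)\le N\Pr(k=j\mid g,y).
$$

Consecutive states of the stationary chain are independent and identically distributed given $(g,y)$. The probability of crossing the level $j$ in a given direction in one step is therefore at most $Np_a(k=j)$.

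A chain started from $p_a(\cdot\mid k>j)$ thus crosses downward within $\tau$ steps with probability at most $\tau Np_a(k=j)/p_a(k>j)$. The upper extreme chain dominates it. The lower chain is treated symmetrically, and the two cannot meet unless one of them crosses. ∎

*Part 1.* For $\lambda<\lambda_1$, the claim follows from Theorem 2, because every attempt costs at least one transition.

Let $\lambda_1\le\lambda<\lambda_2$. Then $u\ge0=u(1)$, while $(s-1)u'(s)<0$ for some $s>0$. By the mean value theorem, there are $0<s_0<s_1$ with $u'(s_0)>0>u'(s_1)$. By (A.6), $J_{\kappa_*}'$ has the sign of $u'$. Hence there are $x_0<x^\dagger<x_1$ with

$$
J_{\kappa_*}(x^\dagger)>\max\{J_{\kappa_*}(x_0),J_{\kappa_*}(x_1)\}.
$$

Apply Lemma A.5 with $j=\lfloor x^\dagger N\rfloor$. Replacing $a=\kappa_*N$ by any $a$ with $|a/N-\kappa_*|\le\epsilon$ changes probabilities by a factor $e^{O(\epsilon N)}$. So for small $\epsilon$, uniformly in this window, the chains meet within $\tau$ steps with probability at most $\tau e^{-c_1n}$.

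The sequence $(a_H)$ is independent of the chains. In one attempt, the probability that some $a_H$ in the window coalesces within $\tau$ steps is therefore at most $(N+1)\tau e^{-c_1n}$.

A harmonic mean is at most the arithmetic mean, so $h(a)\le\mathbb E[\mathrm{Ga}(a;k+\theta_0)\mid\mathbf n]$. Under the posterior, $k/N$ concentrates exponentially at $\kappa_*$. By (2.1), an attempt succeeds with $a_H$ outside the window with probability at most $e^{-c_2n}$.

Returning a sample requires coalescence at the solution of (1.2). Consequently,

$$
\Pr(T\le\tau)\le\tau\{(N+1)\tau e^{-c_1n}+e^{-c_2n}\}.
$$

Take $\tau=e^{cn}$ with $c$ small.

*Part 2.* Let $\lambda>\lambda_2$. We first show that, for small $\epsilon$ and uniformly in $|a/N-\kappa_*|\le\epsilon$, the extreme chains meet within $\log^Cn$ transitions with probability at least $1-n^{-2}$. Write $\overline k$ and $\underline k$ for their totals. The chains are ordered, so it is enough to prove that $\mathbb E\overline k-\mathbb E\underline k\le n^{-2}$.

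*Step 1: censoring.* This is the argument of Peres and Winkler (2013). Regard the three updates in (1.1) as conditional expectation operators for the stationary law of $(\mathbf k,g,y)$. Each operator $\mathsf U$ is self-adjoint and preserves increasing functions. Each resamples independent coordinates, so Harris's inequality gives

$$
\langle\mathsf U\varphi_1,\varphi_2\rangle\le\langle\varphi_1,\varphi_2\rangle
$$

for bounded increasing $\varphi_1,\varphi_2$.

Start from the largest array, with $(g,y)$ drawn from their conditional law. The initial density $\varphi$ is increasing, and after $l$ updates $\mathbb E\overline k=\langle\mathsf U_l\cdots\mathsf U_1\varphi,k\rangle$. Deleting any update can therefore only increase $\mathbb E\overline k$. Likewise, it can only decrease $\mathbb E\underline k$.

We delete all updates of $g$ except one in every $\tau$ transitions. Between the remaining updates of $g$, the columns perform independent column chains.

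Since $u'(0)<0$, we have $\lambda/\beta>\kappa_*$. So from any state, $\xi=g/a$ falls in a fixed compact subset of $\{\xi\in(0,\infty)^R:\sum_r\xi_r>1\}$, except with probability $e^{-cn}$. Apply Lemma A.4(a) to the columns with fewer than $\log^3n$ customers, and Lemma A.4(b) to the others. With $\tau=\lceil\log^Cn\rceil$, a block of $\tau$ censored transitions is within $n^{-9}$ in total variation of one step of the *ideal chain*. That chain draws $g$ given $\mathbf k$, and then draws $\mathbf k$ from $p_a(\cdot\mid g)$. It is also monotone.

*Step 2: the ideal chain.* The function $F$ is now defined on all of $[0,1]$. At $x=\kappa(t)$, the difference $F(x)-x$ has the sign of $D_\lambda(t)-\kappa_*=-u'(s)$. By Proposition 1, this is the sign of $\kappa_*-x$. The iterates of $F$ from 0 and from 1 thus converge to $\kappa_*$. Moreover, $F$ maps every small window $[\kappa_*-\delta,\kappa_*+\delta]$ into its interior.

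Suppose that all row sums lie in $[x^-n,x^+n]$. By monotonicity and (A.8), after one ideal step they lie in

$$
[(F(x^-)-\delta')n,\ (F(x^+)+\delta')n],
$$

except with probability $e^{-cn}$. Here $\delta'$ is as small as we wish if $\epsilon$ is small. After a bounded number of steps, all row sums of both extreme chains are therefore within $\delta n$ of $\kappa_*n$. They remain there except with probability $e^{-cn}$ per step.

Increasing $k_{r,\cdot}$ by one adds an independent standard exponential to $g_r$, and

$$
\partial_{g_r}\mathbb E_a[k\mid g]=\operatorname{Cov}_a(k,k_{r,\cdot}\mid g)/g_r .
$$

By (A.8) and the row sums of $\Sigma$, this is arbitrarily close to $\sigma<1$ when $\delta$ and $\epsilon$ are small and $n$ is large. Inside the window, the expected difference $\overline k-\underline k$ thus contracts by a fixed factor at each step. It is at most $n^{-3}$ after $C\log n$ ideal steps. Step 1 transfers this bound, with an additional error $O(n^{-7})$, to $O(\tau\log n)$ transitions of the original chain.

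*Step 3: the search.* With probability tending to one, $|a_H/N-\kappa_*|\le\epsilon$ for all $H$ with $|H-\kappa_*N|\le\epsilon N/2$. By a union bound, coupling from the past then stops within $\log^Cn$ transitions for all these $H$, except with probability $O(1/n)$.

Put $H^\pm=\lfloor(\kappa_*\pm\epsilon/8)N\rfloor$. With probability tending to one, $a_{H^-}<\kappa_*N<a_{H^+}$. By the concentration proved in Section A.5, also $H^-<k^{(\kappa_*N)}<H^+$. Monotonicity in $a$ shows that $k^{(a_H)}-H$ changes sign between $H^-$ and $H^+$.

The centered search therefore examines $O(\log n)$ values of $H$, all within $\epsilon N/2$ of $\kappa_*N$. So one attempt costs polylogarithmically many transitions with probability tending to one. By Theorem 2, the number of attempts is bounded in probability. Increasing $C$ completes the proof. ∎

**Remark A.1.** Let $\beta>1/2$, so that $\lambda_2<\beta$. At $\lambda=\beta$ we have $D_\lambda(0)=1$, and $D_\lambda$ initially increases, because $\psi(w)\sim w^{1/\beta-1}$ as $w\to0$. For $\lambda$ slightly below $\beta$, it follows that $\lambda>\lambda_2$ and $D_\lambda(0)<1<\max_tD_\lambda(t)$. By (A.6) and Lemma A.5, coupling from the past at $a=N(1+o(1))$ takes exponential time with high probability. A search started at $H=N$ is then held up by its first evaluation.

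## References

Bacallado, S., Favaro, S., Power, S. and Trippa, L. (2021). Perfect sampling of the posterior in the hierarchical Pitman–Yor process. *Bayesian Analysis*. doi:10.1214/21-BA1269.

Bercu, B., Contardi, C., Dolera, E. and Favaro, S. (2026). A central limit theorem for the Ewens–Pitman random partition in the large-$\theta$ regime via a martingale approach. arXiv:2601.18935.

Catalano, M. and Del Sole, C. (2025). Hierarchical random measures without tables. arXiv:2505.02653.

Contardi, C., Dolera, E. and Favaro, S. (2024). Laws of large numbers and central limit theorem for Ewens–Pitman model. arXiv:2412.11493.

Cuff, P., Ding, J., Louidor, O., Lubetzky, E., Peres, Y. and Sly, A. (2012). Glauber dynamics for the mean-field Potts model. *Journal of Statistical Physics* **149**, 432–477.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

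Ellis, R. S., Haven, K. and Turkington, B. (2000). Large deviation principles and complete equivalence and nonequivalence results for pure and mixed ensembles. *Journal of Statistical Physics* **101**, 999–1064.

Feng, S. (2007). Large deviations associated with Poisson–Dirichlet distribution and Ewens sampling formula. *Annals of Applied Probability* **17**, 1570–1595.

Feng, S. and Hoppe, F. M. (1998). Large deviation principles for some random combinatorial structures in population genetics and Brownian motion. *Annals of Applied Probability* **8**, 975–994.

Goldschmidt, C., Martin, J. B. and Spanò, D. (2008). Fragmenting random permutations. *Electronic Communications in Probability* **13**. arXiv:0712.0556.

Hoggar, S. G. (1974). Chromatic polynomials and logarithmic concavity. *Journal of Combinatorial Theory, Series B* **16**, 248–254.

Peres, Y. and Winkler, P. (2013). Can extra updates delay mixing? *Communications in Mathematical Physics* **323**, 1007–1016.

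Pitman, J. (2006). *Combinatorial Stochastic Processes*. Springer.

Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms* **9**, 223–252.

Steutel, F. W. and van Harn, K. (1979). Discrete analogues of self-decomposability and stability. *Annals of Probability* **7**, 893–899.

Teh, Y. W. (2006). A hierarchical Bayesian language model based on Pitman–Yor processes. In *Proceedings of the International Conference on Computational Linguistics*, 985–992.

Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M. (2006). Hierarchical Dirichlet processes. *Journal of the American Statistical Association* **101**, 1566–1581.
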